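# A SHARP THRESHOLD FOR POLYNOMIAL-TIME RECOVERY BY PAIRWISE SELF-REWARDED SOFTMAX UPDATES FROM THE UNIFORM POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax policy trained on sampled pairwise comparisons from a policy-dependent evaluator is known to converge to the optimal action when the bias dispersion ε is below a threshold $\Psi_L(\Delta)$. Here Δ is the reward gap and L is the evaluator's sensitivity. We determine how much of this guarantee can be made efficient. Fix $\Delta,L>0$, assume bounded rewards and noise, and start from the uniform policy on K actions. We identify a second threshold,
$$\Xi_L(\Delta)=\tfrac12\max_{0\le u\le1}\sqrt u\,(\Delta-Lu)_+<\Psi_L(\Delta).$$
As $K\to\infty$, with the best step sizes, the worst-case number of rounds needed to reach a fixed optimal-action probability with fixed confidence is $K^{1+o(1)}$ below $\Xi_L(\Delta)$, $K^{3+o(1)}$ at it, and $e^{\Theta(K)}$ strictly between the two thresholds. Constant steps attain the upper bounds. The lower bounds use noiseless evaluators and hold for every rule that chooses a nonnegative step before the pair is drawn, even one that is adaptive, is unbounded, and knows the optimal action.

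## 1 INTRODUCTION

In self-rewarding training, a model supplies the scores from which it learns (Yuan et al., 2024). Anonymous (2026) model this loop by a softmax policy that compares two sampled actions under a policy-dependent evaluator. They prove almost-sure recovery for every finite action set when $\varepsilon<\Psi_L(\Delta)$, and they show that this threshold is sharp. Their rates for the update are asymptotic, and they leave finite-round guarantees open. Since actions represent candidate responses, the dependence on their number K is central to any such guarantee.

Earlier work does not settle this dependence. With fixed rewards and a uniform start, exact softmax gradients never lower the optimal action's probability (Mei et al., 2020a), and stochastic gradients with small steps have regret nearly linear in K (Lattimore, 2026b). Known slowdowns come from an unfavorable initialization (Mei et al., 2020b; Shang et al., 2026; Mei & Osband, 2026) or from a long chain of states (Li et al., 2023). The closest lower bound is due to Lattimore (2026a), in which many poor arms feed a race between two nearly tied arms. That result concerns a diffusion approximation with a constant step, and a smaller step removes the failure.

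We therefore ask two questions. For which bias levels does the update recover in polynomially many rounds from the uniform policy? Where it is slow, can better step sizes repair it?

The second question is the harder one. Small steps follow the mean dynamics, whereas large steps gamble on the next few samples. An adaptive rule can combine the two: it can gamble at many scales and reduce its step whenever the optimal action happens to lead. A lower bound has to defeat all these strategies on one instance.

**Contributions.** Our results concern the uniform initialization, fixed $\Delta,L>0$, bounded rewards and noise, and large K.

1. **A threshold for efficient recovery.** The worst-case recovery time is nearly linear in K for $\varepsilon<\Xi_L(\Delta)$ and exponential for $\Xi_L(\Delta)<\varepsilon<\Psi_L(\Delta)$. As $L/\Delta\to\infty$, the exponential regime fills half of the interval on which recovery is guaranteed.
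2. **A cubic law at the boundary.** At $\varepsilon=\Xi_L(\Delta)$, the time is $K^{3+o(1)}$. The hard evaluator gives the optimum the strictly highest score throughout the interior of the simplex.
3. **Lower bounds against every step rule.** A change of measure shows that, among many identical competitors, one can be treated as lucky at whichever scale the rule chooses to gamble.

## 2 Recovery Time and the Efficiency Threshold

### 2.1 Problem Setup and Assumptions

We use the model of Anonymous (2026). The rewards $r\in\mathbb R^K$ have a unique maximizer $\star$ and minimum gap Δ. At policy μ, the evaluator's mean scores are $s_i(\mu)=r_i+b_i(\mu)$. Given the history $\mathcal F_t$, the actions $A_t,B_t$ are drawn independently from $\pi_t=\mathrm{softmax}(\theta_t)$. The observed contrast is $C_t=s_{A_t}(\pi_t)-s_{B_t}(\pi_t)+\zeta_t$, or zero if $A_t=B_t$. The update is
$$\theta_0=0,\qquad \theta_{t+1}=\theta_t+\eta_tg_t,\qquad g_t=\tfrac12C_t(e_{A_t}-e_{B_t}).\tag{U}$$

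Fix $\Delta,L>0$, $\varepsilon,\nu\ge0$, and $R\ge2\Delta$. An instance with gap Δ is *admissible* if it satisfies the following conditions.

**(A1) Dispersion.** At every policy μ, $\min_c\sum_i\mu_i(b_i(\mu)-c)^2\le\varepsilon^2$.

**(A2) Sensitivity.** Every contrast $b_i-b_j$ is L-Lipschitz in total variation on the closed simplex.

**(B) Boundedness.** The rewards have range at most R, $|\zeta_t|\le\nu$, and $\mathbb E[\zeta_t\mid\mathcal F_t,A_t,B_t]=0$.

A *step rule* is any sequence of finite, $\mathcal F_t$-measurable steps $\eta_t\ge0$. It may depend on K, on the instance, and on private randomness included in the history. Every schedule allowed by Anonymous (2026) is a step rule.

Fix $\alpha,\rho\in(0,1)$, and define the *recovery time* $\mathcal T=\inf\{t:\pi_{t,\star}\ge\alpha\}$. Let $T^\star(K)$ be the least T such that every admissible K-action instance has a step rule with $\mathbb P(\mathcal T\le T)\ge1-\rho$. Constants $c,C>0$ may depend on the fixed parameters, but never on K or the step rule.

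### 2.2 Efficiency Threshold and Main Result

The known recovery threshold and our efficiency threshold are
$$\Psi_L(\Delta)=\max_{0\le u\le1}\sqrt{u(1-u)}\,(\Delta-Lu)_+,\qquad \Xi_L(\Delta)=\tfrac12\max_{0\le u\le1}\sqrt u\,(\Delta-Lu)_+.$$
The second maximum is attained at $u_0=\min\{1,\Delta/(3L)\}$. Hence $\Xi_L(\Delta)=(\Delta-L)/2$ for $L\le\Delta/3$, and $\Xi_L(\Delta)=\Delta^{3/2}/(3\sqrt{3L})$ otherwise. Taking $u=u_0/2$ in the first maximum gives $\Xi_L(\Delta)<\Psi_L(\Delta)$. The ratio is $16/27$ when $L=\Delta$ and tends to $1/2$ as $L/\Delta\to\infty$.

**Theorem 1 (Three recovery regimes).** *For admissible instances and all sufficiently large K, update* (U) *satisfies the following bounds.*

1. *If $\varepsilon<\Xi_L(\Delta)$, then $cK\le T^\star(K)\le CK\log K$.*
2. *If $\varepsilon=\Xi_L(\Delta)$, then $K^3e^{-100(\log\log K)^4}\le T^\star(K)\le CK^3\log^2K$.*
3. *If $\Xi_L(\Delta)<\varepsilon<\Psi_L(\Delta)$, then $e^{cK}\le T^\star(K)\le e^{CK}$.*

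*Each upper bound is attained by a constant step that depends only on K and the fixed parameters. Each lower bound holds with $\zeta_t=0$.*

The location of the threshold does not rely on bounded noise. If the noise only has bounded conditional variance, as in Anonymous (2026), then $O(K^4\log^2K)$ rounds suffice whenever $\varepsilon\le\Xi_L(\Delta)$ (Appendix A.4).

## 3 Slow Recovery under Every Step Rule

The hard instances contain a few decoys that score as well as the optimum while they are rare. They also contain many poor auxiliary actions, which supply logit mass to whichever competitor leads.

**Decoy family.** Partition the actions into $\star$, a set W of m decoys, and a set $\mathcal I$ of auxiliaries. Fix $D\in[\Delta,2\Delta]$, and put $u=\pi_\star+\pi(W)$ and $h=(D-Lu)_+$. For $w\in W$ and $a\in\mathcal I$, set
$$(r_\star,r_w,r_a)=(\Delta,0,-\Delta),\qquad (b_\star,b_w,b_a)=(-h/2,\ h/2,\ 0),\qquad\zeta_t=0.$$
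Every bias contrast is L-Lipschitz. Taking $c=0$ in (A1) bounds the dispersion by $\sqrt u\,h/2\le\Xi_L(D)$. This bias extends the three-action example in Appendix F.2 of Anonymous (2026), which shows that convergence can coexist with misranking.

**Theorem 2 (No step rule avoids the slowdown).** *Fix $\Delta,L>0$, $\varepsilon\ge\Xi_L(\Delta)$, and $\rho'\in(0,1)$. For all sufficiently large K, the decoy family contains an admissible instance on which every step rule satisfies the following with probability at least $1-\rho'$.*

1. *If $\varepsilon>\Xi_L(\Delta)$, then $\pi_{t,\star}\le C/K$ for all $t\le e^{cK}$.*
2. *If $\varepsilon=\Xi_L(\Delta)$, then $\pi_{t,\star}\le2e^{-50(\log\log K)^4}$ for all $t\le K^3e^{-100(\log\log K)^4}$.*

*In the second case, $s_\star(\pi)>s_j(\pi)$ for every $j\ne\star$ and every interior π.*

Between the two thresholds, the optimal action therefore stays below a constant multiple of its initial probability for exponentially many rounds. This happens even under schedules for which its probability tends to one almost surely.

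## 4 Why the Recovery Time Is Linear, Cubic, or Exponential

This section is an informal guide to the proofs in Appendices A and B. Following Anonymous (2026), we use reciprocal coordinates and their conserved product:
$$x_{t,i}=e^{-\theta_{t,i}},\qquad Z_t=\sum_i\frac1{x_{t,i}},\qquad \prod_ix_{t,i}=1,\qquad Z_t\ge K.\tag{1}$$
Write $\tilde s_i=s_i-\sum_j\pi_js_j$. In the clock $\tau_t=\sum_{n<t}\eta_n/Z_n$ and for small steps, $x_i$ falls at speed $\tilde s_i$. The actions thus race from 1 toward 0.

### 4.1 The threshold decides who can lead

**Key fact (Group margin).** If $\varepsilon\le\Xi_L(\Delta)$, no action ever outscores the optimum. Near the uniform policy, any k alternatives trail it by at least $ck/K$ on average (Lemma 4).

Strictly below the threshold, every alternative trails by a constant. A step of order $1/\log K$ then keeps all K coordinates near their mean paths, and the race ends in $O(K/\eta)$ rounds.

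### 4.2 A lag of y costs exp(Ky) rounds

Suppose a decoy takes over the policy while $x_\star\approx y$. The optimum needs about y more units of clock time to catch up. Meanwhile each auxiliary logit falls by order y, and the leading decoy absorbs these losses. Its logit rises by order $Ky$, so the optimum is drawn with probability $e^{-\Omega(Ky)}$.

Above the threshold, decoys are faster and y is a constant. At the threshold, sampling fluctuations alone create a lag $y\approx\sqrt\eta$. Avoiding the penalty requires $\eta\lesssim K^{-2}$, so the race takes about $K/\eta=K^3$ rounds.

### 4.3 Some decoy is lucky at every scale

**Key fact (Planting).** Suppose we raise the sampling rate of one uniformly chosen decoy. If a suitable moment of the likelihood ratio is small relative to m, the law of the trajectory barely changes (Lemma 7).

We may therefore analyze the race as though one decoy received extra comparisons. For each scale of fluctuation, we choose the extra comparisons so that this decoy outruns the optimum. A rule can avoid all these contests only by taking very small steps. Such steps lose to the drift above the threshold and take cubic time at it.

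## 5 Comparison with an Importance-Weighted Update

The slowdown belongs to update (U). A standard reduction from comparisons to bandits (Ailon et al., 2014; Gajane et al., 2015) avoids it with the same on-policy feedback.

**Proposition 3 (On-policy baseline).** *Let $\varepsilon<\Psi_L(\Delta)$ and $G=R+2\varepsilon+L+\nu$. Let Exp3 choose $\pi_t$, with loss $(G-C_t)/(2G)$ charged to $A_t$. On every admissible instance, $\mathcal T\le CK\log K$ with probability at least $1-\rho$.*

## 6 Discussion and Conclusion

From the uniform policy, the almost-sure guarantee of Anonymous (2026) can be strengthened to a worst-case polynomial bound exactly when $\varepsilon\le\Xi_L(\Delta)$. On the rest of its range, efficiency requires a different update.

Our lower bounds are asymptotic. Covering every step rule makes their constants very poor, so they give no useful numerical bound for moderate K. We have not determined the base of the exponential or closed the subpolynomial gaps in Theorem 1(1)–(2). The upper bounds concern the first time the target probability is reached.

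## AI USE STATEMENT

An AI model produced the results and the text. The proofs have not been machine-checked, and no claim rests on simulation.

## A Bias Geometry and the Upper Bounds

We use one external fact about the evaluator (Anonymous, 2026, Lemma 7). Under (A1)–(A2) with $\varepsilon<\Psi_L(\Delta)$, the scores at any policy have range at most $R+2\varepsilon+L$, and every interior policy satisfies
$$\tilde s_\star(\pi)\ge\kappa(1-\pi_\star),\qquad\kappa=\Delta-\Psi_L^{-1}(\varepsilon)>0.\tag{2}$$
In particular, $|C_t|\le G=R+2\varepsilon+L+\nu$.

### A.1 The group margin

**Lemma 4.** *Let $\varepsilon\le\Xi_L(\Delta)$ and $\kappa_0=2(\Xi_L(\Delta)-\varepsilon)/\sqrt{u_0}$. Let q be a distribution on the suboptimal actions. If $0\le\lambda\le u_0/2$ and $\pi\ge\lambda q$ coordinatewise, then*
$$s_\star(\pi)-\sum_jq_js_j(\pi)\ge\kappa_0+L\lambda.$$

*Proof.* Write $\pi=\lambda q+(1-\lambda)\pi'$, and let $\mu=\frac{u_0}2e_\star+\frac{u_0}2q+(1-u_0)\pi'$. Both policies dominate $\lambda q+(1-u_0)\pi'$, so $\mathrm{TV}(\pi,\mu)\le u_0-\lambda$. Put $b_q=\sum_jq_jb_j$. At μ, for every c,
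$$\sum_i\mu_i(b_i-c)^2\ge\tfrac{u_0}2\big[(b_\star-c)^2+(b_q-c)^2\big]\ge\tfrac{u_0}4(b_q-b_\star)^2.$$
By (A1)–(A2), $(b_q-b_\star)(\pi)\le2\varepsilon/\sqrt{u_0}+L(u_0-\lambda)$. Since $2\Xi_L(\Delta)/\sqrt{u_0}=\Delta-Lu_0$, this bound equals $\Delta-\kappa_0-L\lambda$. Every reward gap is at least Δ, which proves the claim. □

### A.2 Tracking the mean dynamics

Use a constant step η, and put $d_t=\eta/Z_t$, $\bar\tau=2/(\kappa(1-\alpha))$, and $\bar x=2+G(\bar\tau+1)$.

**Lemma 5.** *Let $0<\beta\le1/4$ and $\eta=c_0\beta^2/\log K$, where $c_0$ is a small constant. With probability at least $1-1/K$, every finite $t\le\mathcal T$ and every i satisfy $\tau_t\le\bar\tau$, $x_{t,i}\le\bar x$, and*
$$\Big|x_{t,i}-1+\sum_{n<t}d_n\tilde s_i(\pi_n)\Big|\le\beta.\tag{3}$$

*Proof.* Take $c_0$ small enough that $\eta\le\min\{1,1/G\}$. The coordinate $g_{t,i}$ has conditional mean $\pi_{t,i}\tilde s_i$ and magnitude at most $G/2$. It is nonzero with probability at most $2\pi_{t,i}$. Also $x_{t,i}\pi_{t,i}=1/Z_t$.

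For $|a|\le1/2$, we have $|e^{-a}-1+a|\le a^2$ and $|e^{-a}-1|\le2|a|$. The increment of $x_{t,i}$ therefore has conditional mean within $\eta G^2d_t$ of $-d_t\tilde s_i$. Its magnitude is at most $\eta Gx_{t,i}$, and its conditional second moment is at most $2\eta G^2x_{t,i}d_t$.

Let $t_0$ be the first time that $\tau_t>\bar\tau$ or $\max_ix_{t,i}>\bar x$. Up to $t_0$ we have $\tau_t\le\bar\tau+1$. Hence the accumulated drift error, the martingale increments, and the predictable quadratic variation are each at most $C\eta$.

Freedman's inequality (1975) states that a martingale started at zero, with increments bounded by b and predictable variation at most v, satisfies $\mathbb P(\sup_t|M_t|\ge a)\le2\exp(-a^2/(2v+2ab/3))$. Take $a=\beta/2$ and a union bound over i. For small $c_0$, (3) then holds for all $t\le t_0$ with probability at least $1-1/K$.

On this event, suppose that $t_0$ is finite and $t_0\le\mathcal T$. Then (3) gives $x_{t_0,i}<\bar x$ for all i. With (2), it also gives $0<x_{t_0,\star}\le1+\beta-\kappa(1-\alpha)\tau_{t_0}$, so $\tau_{t_0}<\bar\tau$. This contradicts the definition of $t_0$. □

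### A.3 The three upper bounds

Work on the event of Lemma 5. Then
$$\eta\mathcal T=\sum_{t<\mathcal T}Z_td_t\le\bar\tau\sup_{t<\mathcal T}Z_t,\qquad (1-\alpha)Z_t\le\sum_{j\ne\star}\frac1{x_{t,j}}\quad(t<\mathcal T).\tag{4}$$

For Theorem 1(3), take $\beta=1/4$. The product in (1) gives $Z_t\le K\bar x^{K-1}$, so $\mathcal T\le e^{CK}$.

Now let $\varepsilon\le\Xi_L(\Delta)$ and $\tau^\circ=1/(4G)$. While $\tau_t\le\tau^\circ$, (3) places every $x_{t,i}$ in $[1/2,3/2]$. In these early rounds, $Z_t\le2K$ and $\pi_{t,i}\ge1/(3K)$.

Fix a later $t<\mathcal T$. Let q be uniform on the k suboptimal actions with the smallest coordinates $x_{t,j}$. Apply Lemma 4 with $\lambda=u_0k/(3K)$ in the early rounds and with $\lambda=0$ afterward. Subtracting (3) for $\star$ from its q-average shows that the kth smallest suboptimal coordinate satisfies
$$x_{t,(k)}\ge\tau^\circ\Big(\kappa_0+\frac{Lu_0k}{3K}\Big)-2\beta.$$

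If $\kappa_0>0$, take $\beta=\min\{1,\tau^\circ\kappa_0\}/4$. Then $Z_t\le CK$, and (4) gives $\mathcal T\le CK\log K$.

For any $\kappa_0\ge0$, we may instead take $\beta=\tau^\circ Lu_0/(12K)$. Then $x_{t,(k)}\ge ck/K$, so $Z_t\le CK\log K$ and $\mathcal T\le CK^3\log^2K$. □

### A.4 Finite-variance noise

Suppose $\varepsilon\le\Xi_L(\Delta)$ and the centered noise only has bounded conditional variance. Keep the last choice of β, which has order $1/K$. Put $M_t=\eta\sum_{n<t}(g_n-\mathbb E[g_n\mid\mathcal F_n])$. For a small constant $c_1$, Doob's inequality gives $\sup_{t\le T}\|M_t\|\le c_1\beta$ with probability at least $1-C\eta^2TK^2$.

The coordinates $x_{t,i}e^{M_{t,i}}$ are multiplied by exactly $\exp(-\eta\pi_{t,i}\tilde s_i)$ in each round. On the event above, their increments are $-d_t\tilde s_i+O((c_1\beta+\eta)d_t)$. Thus (3) holds for $t\le T\wedge t_0$ when $\eta\le c_1\beta$, and the preceding argument applies up to time T. Take $\eta T$ to be a large multiple of $K\log K$, and then take η to be a small multiple of $1/(K^3\log K)$. This gives $\mathcal T\le CK^4\log^2K$ with probability at least $1-\rho$. □

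### A.5 Proof of Proposition 3

Generate $B_t$, and the contrast of every action against it, before drawing $A_t$. This defines an adaptive sequence of loss vectors in $[0,1]^K$. With learning rate $\sqrt{2\log K/(TK)}$, Exp3 has pseudo-regret at most $\sqrt{2TK\log K}$ (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1). Its conditional regret against $\star$ in round t is $\tilde s_\star(\pi_t)/(2G)$. By (2),
$$\kappa(1-\alpha)\,T\,\mathbb P(\mathcal T\ge T)\le2G\sqrt{2TK\log K}.$$
Taking $T=\lceil CK\log K\rceil$ proves the claim. □

## B Lower Bounds for Arbitrary Step Rules

For Theorem 1(1), take $r=(\Delta,0,\dots,0)$ with no bias or noise. No logit moves until $\star$ is drawn, so $\mathbb P(\mathcal T\le T)\le2T/K$ when $K>1/\alpha$. The other two lower bounds follow from Theorem 2 with $\rho'<1-\rho$. The rest of this appendix proves Theorem 2.

### B.1 Parameters and one-step identities

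Take $D=\Delta$ if $\varepsilon=\Xi_L(\Delta)$. Otherwise fix $D\in(\Delta,2\Delta]$ with $\Xi_L(D)\le\varepsilon$. For a small $y>0$, set
$$\ell=2\log\log(1/y),\qquad m=\lceil e^{\ell^4}\rceil,\qquad\Lambda=Ky/m^2,$$
and assume $Ky\ge m^2$. Then $1\le\Lambda\le K/2\le|\mathcal I|$. Fix a horizon T. Throughout, y is sufficiently small, and $o(1)$ tends to zero as $y\to0$, uniformly in K, T, and the step rule.

Call $\star$ and the decoys *contenders*. Let $u_t$ be their total mass, $v_t=1-u_t$, and $h_t=(D-Lu_t)_+$. Define
$$j_t=\frac{\eta_t}2\Big(\Delta+\frac{h_t}2\Big),\qquad\gamma_t=\frac{\Delta-h_t}{\Delta+h_t/2}\in\Big[-\frac12,\ \min\Big\{1,\frac{Lu_t}\Delta\Big\}\Big].$$
Only three kinds of pair change the logits.

| Pair | Logit transfer |
|---|---|
| $\{w,a\}$ | $j_t$ from a to w |
| $\{\star,a\}$ | $(1+\gamma_t)j_t$ from a to $\star$ |
| $\{\star,w\}$ | $\gamma_tj_t$ from w to $\star$ |

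Put $\delta_t=1-e^{-j_t}$, $\delta_t^\star=1-e^{-(1+\gamma_t)j_t}$, and $\bar\delta_t=\min\{\delta_t,\delta_t^\star\}$. Concavity gives $\delta_t^\star-\bar\delta_t\le\gamma_t^+\delta_t$.

Let $J_{t,i}$ indicate that contender i is paired with an auxiliary, and let $p_{t,i}=2\pi_{t,i}v_t$ be its conditional probability. The basic identity is
$$p_{t,i}\,x_{t,i}=2v_t/Z_t\quad\text{for every contender }i.\tag{5}$$
Define the contenders' *progress* by
$$X_{t,\star}=\sum_{n<t}\bar\delta_nx_{n,\star}J_{n,\star},\qquad X_{t,w}=\sum_{n<t}\delta_nx_{n,w}J_{n,w}.$$
By (5), for any step, the optimum's conditional mean progress is at most that of each decoy.

Let $I_{t,w}$ indicate the pair $\{\star,w\}$. The remaining effects that favor the optimum are
$$\xi_{t,\star}=x_{t,\star}\Big[(\delta_t^\star-\bar\delta_t)J_{t,\star}+(1-e^{-\gamma_t^+j_t})\sum_wI_{t,w}\Big],\qquad\xi_{t,w}=x_{t,w}(e^{\gamma_t^+j_t}-1)I_{t,w}.$$
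The table gives
$$\begin{aligned}x_{t+1,\star}&\ge x_{t,\star}-(X_{t+1,\star}-X_{t,\star})-\xi_{t,\star},\\ x_{t+1,w}&\le x_{t,w}-(X_{t+1,w}-X_{t,w})+\xi_{t,w}.\end{aligned}\tag{6}$$
Write $\xi_t=\xi_{t,\star}+\sum_w\xi_{t,w}$ and $E_t=\sum_{n<t}\xi_n$. Let $\Sigma_t$ be the sum of the contenders' logits, which is nondecreasing. We use the stopping times
$$H_q=\inf\{t:x_{t,\star}\le q\},\qquad t_{\rm lead}=\inf\{t:\min_wx_{t,w}\le x_{t,\star}/\ell\},\qquad t_{\rm lock}=\inf\{t:\Sigma_t\ge\Lambda\}.$$

### B.2 The optimum's score advantage has little effect before locking

**Lemma 6.** $\mathbb P(E_{t_{\rm lock}\wedge H_{y/2}}>y/\ell)=o(1)$.

*Proof.* With probability $2u_tv_t$, the sum $\Sigma_t$ increases by at least $j_t/2$, and $\min\{j_t/2,1\}\ge\delta_t/2$. Its increments in rounds $t<t_{\rm lock}$, each capped at one, total at most $\Lambda+1$. Hence $\mathbb E\sum_{t<t_{\rm lock}}u_tv_t\delta_t\le2\Lambda$.

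In these rounds, the auxiliary logits sum to more than $-|\mathcal I|$. The arithmetic-geometric mean inequality gives $v_tZ_t\ge|\mathcal I|/e\ge K/6$. Therefore
$$\mathbb E\sum_{t<t_{\rm lock}}\frac{u_t\delta_t}{Z_t}\le\frac{12\Lambda}K.\tag{7}$$

Fix $t<H_{y/2}$. The conditional mean of $\xi_{t,\star}$ is at most $2(L/\Delta+1)u_t\delta_t/Z_t$.

If $j_t\le1$, then $e^{j_t}-1\le3\delta_t$, so $\sum_w\xi_{t,w}$ has conditional mean at most $6mu_t\delta_t/Z_t$. If $j_t>1$, then $\delta_t>1/2$, and this sum is nonzero with probability at most $2\pi_{t,\star}u_t\le8u_t\delta_t/(yZ_t)$. In both cases,
$$\mathbb E[\min\{\xi_t,y\}\mid\mathcal F_t]\le Cm\,u_t\delta_t/Z_t.$$
If a sum of the $\xi_t$ exceeds $y/\ell$, so does the sum of their capped values. By (7) and Markov's inequality, the probability in question is at most $Cm\ell\Lambda/(Ky)=C\ell/m$. □

### B.3 Planting a lucky decoy

The next lemma is a martingale form of the truncated second-moment argument used in detection problems; see, for example, Addario-Berry et al. (2010).

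**Lemma 7.** *Let $\phi_t\in[0,\bar\phi]$ be $\mathcal F_t$-measurable, with $\phi_tp_{t,w}\le1$ for every w. Let $\mathbb Q_w$ have density $\mathcal L_{T,w}$, where*
$$\mathcal L_{t,w}=\prod_{n<t}\big(1+\phi_n(J_{n,w}-p_{n,w})\big).$$
*For every $\mathcal E\in\mathcal F_T$ and $\beta>0$,*
$$\mathbb P(\mathcal E)\le\max_w\mathbb Q_w(\mathcal E)+m^{-\beta/2}\max_w\mathbb E\mathcal L_{T,w}^{1+\beta}+(1+\bar\phi)^{1/2}m^{-1/4}.$$

*Proof.* Stop each martingale $\mathcal L_{t,w}$ when it first exceeds $\sqrt m$, and call its value at T $\widetilde{\mathcal L}_w$. Then $\mathbb E\widetilde{\mathcal L}_w=1$ and $\widetilde{\mathcal L}_w\le(1+\bar\phi)\sqrt m$.

For $w\ne w'$, we have $J_{t,w}J_{t,w'}=0$, so these indicators have nonpositive conditional covariance. The product of the two stopped martingales is therefore a supermartingale, and $\mathbb E\widetilde{\mathcal L}_w\widetilde{\mathcal L}_{w'}\le1$. The average of the $\widetilde{\mathcal L}_w$ thus has variance at most $(1+\bar\phi)/\sqrt m$. Consequently,
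$$\mathbb P(\mathcal E)\le\max_w\mathbb E[\widetilde{\mathcal L}_w\mathbf 1_{\mathcal E}]+(1+\bar\phi)^{1/2}m^{-1/4}.$$
Paths with $\widetilde{\mathcal L}_w\le\sqrt m$ contribute at most $\mathbb Q_w(\mathcal E)$ to the expectation. The others contribute at most $m^{-\beta/2}\mathbb E\widetilde{\mathcal L}_w^{1+\beta}$, and conditional Jensen bounds this moment by $\mathbb E\mathcal L_{T,w}^{1+\beta}$. □

### B.4 A decoy takes the lead

**Lemma 8.** *Suppose $D>\Delta$ or $T\le K/y^2$. Then the event*
$$\mathcal R=\{H_y\le T\wedge t_{\rm lead},\ E_{H_y}\le y/\ell\}$$
*has probability $o(1)$.*

*Proof.* Put $\hat t=T\wedge t_{\rm lead}\wedge H_y$. For $t<\hat t$, (1) and $Ky\ge m^2$ give
$$p_{t,\star}\le2/m^2,\qquad p_{t,w}\le\ell\,p_{t,\star},\qquad u_t\le(1+m\ell)/m^2=o(1).\tag{8}$$

**Step 1: a fluctuation clock for each scale.** Let $\chi=(D-\Delta)/(8\Delta)$ and $\psi(z)=(e^z-1)\min\{z+\chi,1\}$. For a scale $q\ge y$, define
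$$z_t^q=\ell\min\{\delta_tx_{t,\star}/q,\ 1\},\qquad V_t^q=\sum_{n<t}p_{n,\star}\psi(z_n^q).$$
This clock plays the role of the truncated variance in Pruitt (1981).

If $q'=(1+1/\ell)q$, then $z_t^q\le\min\{2z_t^{q'},z_t^{q'}+1\}$. Passing from $q'$ to q multiplies the two factors of ψ by at most $1+e$ and 2, respectively. Hence
$$V_t^q\le8V_t^{q'}.\tag{9}$$

Set $t_q=\hat t\wedge H_q\wedge\inf\{t:V_t^q>24\ell\}$. By (8), each clock increment before $\hat t$ is at most one, so $V_{t_q}^q\le25\ell$. Let $\mathcal B_q$ be the event that $J_{t,\star}=1$ and $z_t^q=\ell$ in some round $t<t_q$. Summing conditional probabilities gives
$$\mathbb P(\mathcal B_q)\le25\ell/(e^\ell-1).\tag{10}$$

We also have
$$\bar\delta_t\le(1-\chi)\delta_t\quad\text{whenever }t<t_q\text{ and }z_t^q\le1.\tag{11}$$
This is immediate if $\chi=0$. If $\chi>0$, then (8) gives $h_t\ge(D+\Delta)/2$, so $\gamma_t\le-2\chi$. Moreover, $x_{t,\star}>q$ gives $\delta_t\le1/\ell\le\chi$. Thus $\delta_t^\star\le(1-2\chi)j_t\le(1-2\chi)\delta_t/(1-\delta_t)\le(1-\chi)\delta_t$.

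**Step 2: the contest at a fixed scale.** Let $\mathcal E_q$ be the event that $\mathcal B_q$ fails and some $t\le t_q$ satisfies
$$E_t\le y/\ell,\qquad V_t^q\ge3\ell,\qquad X_{t,\star}-X_{t,w}\ge-2q\ \text{ for all }w.\tag{12}$$
We apply Lemma 7 with $\phi_t=22(e^{z_t^q}-1)\mathbf 1\{t<t_q\}$, $\bar\phi=22e^\ell$, and $\beta=1/\ell$. Its hypothesis follows from (8).

Fix w and a round $t<t_q$, and drop the indices t and q. Under $\mathbb Q_w$, the event $J_w=1$ has conditional probability at least $p_w(1+\phi/2)$, and $J_\star=1$ has conditional probability at most $p_\star$. Define Y by $Y_0=0$ and increments
$$z_\star J_\star-z_wJ_w,\qquad z_\star=\ell\min\{\bar\delta x_\star/q,1\},\qquad z_w=\ell\delta x_w/q.$$
Off $\mathcal B_q$, we have $Y=\ell(X_\star-X_w)/q$ up to time $t_q$.

Suppose $x_w\le2x_\star$, and write $z^\circ=\ell\delta x_\star/q\ge z$. Then $z_w\le2z^\circ$, and (5) gives $p_wz_w=p_\star z^\circ$. Therefore
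$$p_w(1-e^{-z_w})\ge\frac{p_wz_w}{1+z_w}\ge\frac{p_\star z}{1+2z}.$$
It follows that
$$\mathbb E_{\mathbb Q_w}[e^{Y_{t+1}-Y_t}\mid\mathcal F_t]\le1+p_\star\Big[e^{z_\star}-1-\frac{\big(1+11(e^z-1)\big)z}{1+2z}\Big]\le1-p_\star\psi(z).\tag{13}$$
We check the last inequality in two cases.

- If $z>1$, then $e^{z_\star}-1+\psi(z)\le2(e^z-1)$, while the fraction is at least $\frac{11}3(e^z-1)$.
- If $z\le1$, then (11) and convexity give $e^{z_\star}-1\le(1-\chi)(e^z-1)$. Hence $e^{z_\star}-1+\psi(z)\le(e^z-1)(1+z)\le z(1+z)^2$. The claim follows from $(1+z)^2(1+2z)\le1+11z$.

By (13), $\exp(Y+V^q)$ is a $\mathbb Q_w$-supermartingale when stopped at the earlier of $t_q$ and the first time $x_w>2x_\star$.

On $\mathcal E_q$, let t satisfy (12). Suppose $x_w>2x_\star$ first occurs at a time $n<t$. Then $x_{n,\star}>q$, and (6) gives
$$X_{n,\star}-X_{n,w}\ge x_{n,w}-x_{n,\star}-E_n\ge q-q/\ell,$$
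so $Y_n\ge\ell-1$. If there is no such n, then (12) gives $Y_t+V_t^q\ge\ell$. The maximal inequality for nonnegative supermartingales now yields $\mathbb Q_w(\mathcal E_q)\le e^{1-\ell}$.

It remains to bound the moment in Lemma 7. Let $\omega=\phi(J_w-p_w)$.

- If $z\le1$, use $(1+\omega)^{1+\beta}\le1+(1+\beta)\omega+\omega^2$ and $\phi^2\le968\,\psi(z)$.
- If $z>1$, use $\mathbb E[(1+\omega)^{1+\beta}\mid\mathcal F_t]\le1+p_w(1+\phi)^{1+\beta}$, together with $1+\phi\le23\,\psi(z)$ and $(1+\phi)^\beta\le3$.

In both cases, the conditional moment is at most $1+10^3p_w\psi(z)\le\exp(10^3\ell p_\star\psi(z))$. Since $V_{t_q}^q\le25\ell$, we obtain $\mathbb E\mathcal L_{T,w}^{1+\beta}\le e^{25000\ell^2}$. On the other hand, $m^{-\beta/2}\le e^{-\ell^3/2}$. Lemma 7 and (10) therefore give
$$\mathbb P(\mathcal E_q\cup\mathcal B_q)\le C\ell e^{-\ell}.\tag{14}$$

**Step 3: paths with large fluctuations.** Let $q_k=y(1+1/\ell)^k$ for $0\le k\le N$, where N is least with $q_N\ge1$. Since $\log(1/y)=e^{\ell/2}$, we have $N\le2\ell e^{\ell/2}+1$. By (14), with probability $1-o(1)$ none of the events $\mathcal E_{q_k}$ or $\mathcal B_{q_k}$ occurs.

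Suppose $\mathcal R$ holds and $V_{H_y}^y\ge3\ell$. Choose the largest k with $V_{H_{q_k}}^{q_k}\ge3\ell$. Since $H_{q_N}=0$, we have $k<N$. Write $q=q_k$ and $q'=q_{k+1}$. By (9) and the choice of k, $V_{H_{q'}}^q<24\ell$.

Let t be the first time at or after $H_{q'}$ with $V_t^q\ge3\ell$. Then $t\le H_q\le\hat t$ and $V_t^q\le24\ell$, so $t\le t_q$. Since progress is nondecreasing and $x_w>0$, (6) gives
$$X_{t,\star}\ge1-q'-y/\ell,\qquad X_{t,w}\le1+y/\ell\quad\text{for all }w.$$
Thus (12) holds, and $\mathcal E_q\cup\mathcal B_q$ occurs. This part of $\mathcal R$ has probability $o(1)$.

**Step 4: paths with small fluctuations.** Suppose $\mathcal R$ holds, $V_{H_y}^y<3\ell$, and $\mathcal B_y$ fails. Then $t_y=H_y\ge H_{1/2}$, and (6) gives
$$U:=\frac y\ell\sum_{t<t_y\wedge H_{1/2}}z_t^yJ_{t,\star}\ \ge\ X_{H_{1/2},\star}\ \ge\ \frac14.$$
It suffices to show $\mathbb EU=o(1)$. We use $\psi(z)\ge\max\{\chi z,z^2\}$ and $V_{t_y}^y\le25\ell$.

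If $D>\Delta$, these bounds give $\mathbb EU\le25y/\chi$. If $T\le K/y^2$, note that $p_{t,\star}\le4/K$ before $H_{1/2}$. Cauchy–Schwarz then gives
$$\mathbb EU\le\frac y\ell\sqrt{\frac{4T}K\cdot25\ell}\le\frac{10}{\sqrt\ell}.$$
Markov's inequality completes the proof. □

### B.5 The lead persists

**Lemma 9.** $\mathbb P(t_{\rm lead}<H_y,\ H_{y/2}\le T,\ E_{H_{y/2}}\le y/\ell)\le8/\ell$.

*Proof.* Let $t'=T\wedge\inf\{t:E_t>y/\ell\}$. Condition on $\mathcal F_{t_{\rm lead}}$ with $t_{\rm lead}<H_y\wedge t'$. Put $x=x_{t_{\rm lead},\star}>y$, and choose w with $x_{t_{\rm lead},w}\le x/\ell$.

The last increment of $X_w$ before $t'$ is at most $x_{t'-1,w}$, and $E_{t'-1}\le y/\ell$. Summing (6) over the earlier rounds gives
$$X_{t',w}-X_{t_{\rm lead},w}\le x/\ell+y/\ell\le2x/\ell.$$
By (5), the conditional mean of $X_{t',\star}-X_{t_{\rm lead},\star}$ is also at most $2x/\ell$. On the stated event, (6) makes this difference at least $x-y/2-y/\ell\ge x/4$. Apply Markov's inequality. □

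### B.6 Proof of Theorem 2

Suppose $t_{\rm lock}<H_{y/2}$. At time $t_{\rm lock}$ we have $\theta_\star<\log(2/y)$, so some decoy has logit at least $\Lambda/m-\log(2/y)$. Until $\star$ is next drawn, its logit is fixed and no decoy logit decreases, whatever the steps are. During this period, $\pi_{t,\star}\le4y^{-2}e^{-\Lambda/m}$. Hence
$$\mathbb P(t_{\rm lock}<H_{y/2}\le T)\le8Ty^{-2}e^{-\Lambda/m}.$$

The remaining event $\{H_{y/2}\le T\wedge t_{\rm lock}\}$ is contained in the union of the events in Lemmas 6, 8, and 9. Thus, if $D>\Delta$ or $T\le K/y^2$,
$$\mathbb P(H_{y/2}\le T)\le o(1)+8Ty^{-2}\exp(-Ky/m^3).\tag{15}$$
When $H_{y/2}>T$, (1) gives $\pi_{t,\star}\le2/(Ky)$ for all $t\le T$.

**Above the threshold.** Fix y so small that the $o(1)$ term in (15) is at most $\rho'/2$. Then m is also fixed. With $T=\lfloor\exp(Ky/(2m^3))\rfloor$, the second term tends to zero as $K\to\infty$. This proves Theorem 2(1).

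**At the threshold.** Put $\lambda=(\log\log K)^4$, $y=e^{50\lambda}/K$, and $T=\lfloor K/y^2\rfloor=\lfloor K^3e^{-100\lambda}\rfloor$. Then $y\to0$ and $\ell\le2\log\log K$, so $m\le2e^{16\lambda}$ and $Ky/m^3\ge e^{2\lambda}/8$. In particular, $Ky\ge m^2$ for large K. The second term of (15) is at most $8K^5\exp(-e^{2\lambda}/8)$, which tends to zero. This proves Theorem 2(2).

Finally, when $D=\Delta$, every interior policy has $s_\star-s_w=\min\{\Delta,Lu\}>0$ and $s_\star-s_a\ge3\Delta/2$. □
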